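# SpecIO: Optimal Memory Traffic for Lossless Decoding via Load Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a large language model is slow mainly because its weights must be moved from slow to fast memory again and again. Speculative decoding reduces this traffic by verifying many drafted tokens in each pass. Existing optimality results treat the large model as a black box, so they do not cover algorithms that run part of the network, compress it, or use its weights in some other way.

We determine the optimal worst-case traffic when the decoder has access to the weights. With $W$ words of weights and $K$ words of fast memory, it is $(1+o(1))\,\Gamma W/\ln K$ words per token. The constant $\Gamma$ depends only on the sizes of the model's stages and on the KL divergences to its draft model and early exits. We give an exact sampler, *SpecIO*, that attains this rate, and two matching lower bounds. The first allows random access and preprocessing of the weights, and models the network's nonlinearity as a random oracle. The second is unconditional, and allows every layout of the weights into sufficiently large pages.

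We also show that $\Gamma$ follows a square-root law up to a factor between $1/2$ and $9/8$. Verifying drafts by full passes is optimal if and only if no early exit removes a larger fraction of the KL divergence than the fraction of the weights it reads.

## 1 Introduction

An autoregressive model $\mathcal M_b$ generates a text by drawing each token from a distribution that depends on the earlier ones. Computing this distribution requires all of the weights. They do not fit in the fast memory of an accelerator, and for small batches the time spent moving them dominates the time spent on arithmetic [22]. One read of the weights can, however, serve many contexts. This is why speculative decoding [15, 3] and its multi-draft extension SpecTr [26] are fast.

The theory of these methods replaces the hardware by an oracle that evaluates $\mathcal M_b$ on a batch of contexts at unit cost. A real decoder has more freedom. It can stop after a few layers, reuse hidden states, or work with a sketch of the weights. To compare all of these options, we charge directly for memory traffic.

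**Notations.** The vocabulary is a finite set $\Omega$. The $i$-th token of $y$ is $y(i)$, and $y^{i:j}=y(i),\dots,y(j)$, with $y^j=y^{1:j}$. We write $[m]=\{1,\dots,m\}$. We omit the prompt from conditional probabilities and ignore rounding where it is immaterial.

**A memory-bound computational model.**

- **Memory.** A word has $d$ bits. The weights occupy $W$ words of slow memory, and the decoder has $K$ words of fast memory. Its *traffic* $T$ is the number of words transferred between the two. Between transfers it may compute freely from its fast memory, the prompt and a read-only random seed. It halts with $n$ output tokens in fast memory.
- **Stages and exits.** The model consists of $m$ consecutive stages. Stage $j$ has $w_jW$ words of weights, where $w_j>0$ and $\sum_jw_j=1$. Its output on a context $v$ has $O(1)$ words and determines a next-token distribution $\mathcal M_j(\cdot\mid v)$, the $j$-th *exit*. The last exit is $\mathcal M_m=\mathcal M_b$. A draft model $\mathcal M_0=\mathcal M_s$ can be evaluated for free.
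- **Batching.** A stage can be applied to $b$ contexts by reading its weights once, in order, with $O(b)$ words of working memory. These contexts must have passed the previous stage. Their prefixes must have passed the current stage or be in the same batch.

For a transformer, a word stands for a vector of the hidden dimension, and we do not charge for the attention cache of the committed text. The models in our lower bounds need no such cache. The case $m=1$ is the usual setting of one draft model and one large model.

**Definition 1 (Profile).** Let $D_0\ge\dots\ge D_{m-1}>D_m=0$. A family of possibly random models has *profile* $(w_j,D_j)$ if there is a function $\zeta(\ell)\to0$ such that, for $Y\sim\mathcal M_b$, all $j<m$ and all $t+\ell\le n$,
$$
\mathbb E\left|\ln\frac{\mathcal M_b(Y^{t+1:t+\ell}\mid Y^t)}{\mathcal M_j(Y^{t+1:t+\ell}\mid Y^t)}-\ell D_j\right|\le\ell\,\zeta(\ell).
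$$
We put $D=D_0$, $I_j=D_{j-1}-D_j$ and $V_j=w_1+\dots+w_j$.

Thus $D_j$ is the KL divergence per token that remains after stage $j$, and $I_j$ is the part that stage $j$ removes. Throughout, $\Omega$ and the profile are fixed, and implicit constants may depend on them. We let $K\to\infty$ and $n/\ln K\to\infty$. We assume $d\ge\log_2K$, and $n\log_2|\Omega|\le Kd/2$ so that the text fits in fast memory.

## 2 Previous works and limits of speculative decoding

Sun et al. [26] asked whether speculative decoding is information-theoretically optimal, and how much a batch of drafts can help. They formulated the selection of one token from $k$ drafts as an optimal transport problem and gave a $(1-1/e)$-approximation. Later work characterized the token-level optimum [13, 12] and studied optimal verification of blocks and of several paths [25, 27].

Lower bounds are known for restricted classes of decoders. Yin et al. [28] treat rejection-based algorithms. Pankratov and Alistarh [21] show that, for deterministic drafting and i.i.d. next-token distributions, the speedup is logarithmic in the batch size. Pan [20] identifies cross-entropy rates for draft trees and lists. For independent drafts and a target with fresh random next-token distributions, Pan also shows that no lossless verifier accepts more than about $\ln K/D$ tokens per call.

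All these results access $\mathcal M_b$ through complete evaluations. Many practical methods look inside it, for example by exiting early [7] or by drafting from hidden features [17]. Others use several levels of drafting [24]. To our knowledge, no tight lower bound was known for decoders with access to the weights. The space bounds of [10] concern a different resource, the attention cache.

We use several existing tools.

- Exponential races were applied to speculative decoding in [4, 14]. Our rank estimate is the Poisson matching lemma [16].
- The memory model and the division into epochs come from I/O complexity [11, 1]. The guessing argument comes from memory-hard and bandwidth-hard functions [5, 6, 2].
- The unconditional bound adapts density-restoring partitions [9], which were applied to pointer chasing in [18].
- Square-root allocations and power-of-two periods are familiar from multilevel Monte Carlo [8] and inventory theory [23].

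## 3 Our contributions

We study three questions.

- Can a decoder that reads the weights obtain a speedup that is more than logarithmic in its fast memory?
- What is the least traffic needed for each token?
- When is it optimal to draft a tree and verify it with a full pass, as in [26, 19]?

We define a deterministic scheduling problem with value $\Gamma$ (Section 4). We give an exact recursive formula for $\Gamma$, a square-root law, and a necessary and sufficient condition for full passes to be optimal.

We then turn any schedule into a lossless decoder (Section 5). On every model with the given profile, this achieves $(\Gamma+o(1))W/\ln K$ words of traffic per token.

Our main result is that this rate, including its constant, cannot be improved in the worst case (Section 6). The lower bounds do not assume that the decoder drafts, verifies, or evaluates the network at all. They also hold for approximate samplers. The proofs extract a schedule from an arbitrary decoder, and use likelihood ratios to show that the decoder cannot advance faster than that schedule.

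## 4 Load schedules and the traffic constant

Suppose the eventual output has been drafted up to position $\xi_0$ and has passed stage $j$ up to position $\xi_j$. The stages that have yet to run will reveal about $\sum_jI_j(\xi_0-\xi_j)$ nats about the drafted text. A memory holding $K$ candidates can cover about $\ln K$ nats. Measuring positions in units of $\ln K$ tokens leads to the following definition.

**Definition 2 (Traffic constant).** A *schedule* $\sigma$ is a finite sequence of elements of $[m]$, called *loads*. Start with $\xi_1=\dots=\xi_m=0$, and at all times let
$$
\xi_0=\frac{1+\sum_{j=1}^mI_j\xi_j}{D},\qquad\text{equivalently}\qquad\sum_{j=1}^mI_j(\xi_0-\xi_j)=1. \tag{1}
$$
A load of $j$ costs $w_j$ and sets $\xi_j\leftarrow\xi_{j-1}$. The *advance* $\operatorname{adv}(\sigma)$ is the final value of $\xi_m$. Define
$$
\Gamma=\inf_{\sigma:\ \operatorname{adv}(\sigma)>0}\frac{\operatorname{cost}(\sigma)}{\operatorname{adv}(\sigma)}.
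$$

**Lemma 1** (Appendix A.1). *Schedules have the following properties.*

- **Monotonicity.** *No $\xi_j$ ever decreases, $\xi_0\ge\xi_1\ge\dots\ge\xi_m$, and $\xi_0-\xi_m\le1/I_m$.*
- **Repetition.** *Running $\sigma$ a total of $i$ times gives advance at least $i\operatorname{adv}(\sigma)$.*

The full pass $1,2,\dots,m$ has cost $1$ and advance $1/D$, so $\Gamma\le D$. Let $\bar D_j$ be the value at $V_j$ of the greatest convex minorant of the points $(V_j,D_j)$, $0\le j\le m$. Put $\bar I_j=\bar D_{j-1}-\bar D_j$. If $I_j/w_j$ is non-increasing, then $\bar I_j=I_j$.

**Theorem 1.** *The traffic constant satisfies the following.*

**(a) Exact formula.** *Let $\mathcal P_1=\{(w_1,1/D)\}$. Let $\mathcal P_{j+1}$ consist of the pairs*
$$
\left(w_{j+1}+\sum_ic_i,\ \ \frac{1-\prod_i(1-D_ja_i)}{D_j}\right)
$$
*formed from finite nonempty lists of pairs $(c_i,a_i)\in\mathcal P_j$. Then $\Gamma=\inf\{c/a:(c,a)\in\mathcal P_m\}$.*

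**(b) Optimality of full passes.** *$\Gamma=D$ if and only if $1-D_j/D\le V_j$ for every $j$.*

**(c) Square-root law.** *With $G=\big(\sum_j\sqrt{w_j\bar I_j}\big)^2$, we have $\tfrac12G\le\Gamma\le\tfrac98G$.*

The proof is in Appendix A.2. The gain over full passes can be arbitrarily large. Suppose the stages double in size and the exits follow the power law $D_j=2^{-\alpha j}-2^{-\alpha m}$, with $0<\alpha<1$. Then $D/\Gamma=\Theta_\alpha(2^{\alpha m})$. With the size of the first stage held fixed, $\Gamma W$ grows as $W^{1-\alpha}$, whereas $DW$ grows as $W$.

## 5 SpecIO: Lossless decoding from a load schedule

Fix a schedule $\sigma$ with positive advance. Divide the output into blocks of $\ell=\lceil\sqrt{\ln K}\rceil$ tokens, the last of which may be shorter. A *node* is a string $u$ whose length is less than $n$ and is a multiple of $\ell$. Its children are the nodes $u\beta$ with $\beta\in\Omega^\ell$.

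Applying a stage to $u$ means applying it to all contexts that extend $u$ by fewer than $\ell$ tokens. There are fewer than $|\Omega|^\ell$ of them. A node has *level* $j$ once it has passed exactly $j$ stages. At level $j$, its block distribution $\mathcal M_j(\cdot\mid u)$ is known.

The seed supplies independent $\operatorname{Exp}(1)$ variables $E_{u,\beta}$. Let $r_j(u,\beta)$ be the rank of $\beta$ in increasing order of $E_{u,\beta}/\mathcal M_j(\beta\mid u)$, with ties broken in a fixed order. Put $A=\sum_{i\le|\Omega|^\ell}1/i$. The current root has *priority* $1$. If $u$ has level $j$, then
$$
\operatorname{priority}(u\beta)=\frac{\operatorname{priority}(u)}{2A\,r_j(u,\beta)}. \tag{2}
$$
Finally, let $K'=cK/|\Omega|^\ell$, where $c>0$ is a sufficiently small constant depending on $\sigma$.

> **Algorithm 1: SpecIO.**
>
> **Input:** a schedule $\sigma$ and a length $n$.
>
> Let the root be the empty string. For each load $j$ in $\sigma\sigma\sigma\cdots$:
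>
> 1. **Draft construction.** Going down from the root, launch at level $0$ every unlaunched node whose priority is at least $1/K'$.
> 2. **Stage computation.** Read stage $j$ once and apply it to all nodes of level $j-1$.
> 3. **Draft selection.** While the root $u$ has level $m$, commit the block $\beta$ with $r_m(u,\beta)=1$. If $n$ tokens are committed, **return** them. Otherwise make $u\beta$ the root and discard all nodes outside its subtree.

For $\sigma=(1,\dots,m)$, each pass verifies a tree drafted from $\mathcal M_s$. Other schedules use the early exits to redirect the tree several times before they read the later stages.

**Theorem 2.** *Algorithm 1 uses at most $K$ words of fast memory, and its output has distribution exactly $\mathcal M_b$. On every family of models with the given profile,*
$$
\mathbb E\,T\le\left(\frac{\operatorname{cost}(\sigma)}{\operatorname{adv}(\sigma)}+o(1)\right)\frac{nW}{\ln K}.
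$$
*Letting $\sigma$ approach the infimum slowly as $K$ grows gives $\mathbb E\,T\le(\Gamma+o(1))\,nW/\ln K$.*

The proof is in Appendix B.

## 6 Lower bounds for decoders that read the weights

**Models built from signals.** Fix a kernel $\kappa(\cdot\mid z_1,\dots,z_m)$ on $\Omega$, where each $z_j\in\{0,1\}^s$ for a constant $s$. In our hard models, stage $j$ computes a *signal* $z_j(v)$ for each context $v$, and
$$
\mathcal M_j(\cdot\mid v)=\mathbb E_{z'_{j+1},\dots,z'_m}\ \kappa\big(\cdot\mid z_1(v),\dots,z_j(v),z'_{j+1},\dots,z'_m\big), \tag{3}
$$
where the $z'_i$ are independent and uniform. Along any fixed text, the signals will be independent and uniform. These models satisfy Definition 1 with $D_j=\mathbb E\,\mathrm{KL}(\mathcal M_b(\cdot\mid v)\,\|\,\mathcal M_j(\cdot\mid v))$ (Appendix C.1).

The theorems below hold for every kernel with $D_{m-1}>0$. Every profile arises from some kernel and vocabulary. To see this, let a token have $m$ coordinates, and let coordinate $j$ be $z_j$ passed through a symmetric channel with mutual information $I_j$.

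A decoder is *$\varepsilon$-accurate* if the total variation distance between its output and $\mathcal M_b$, averaged over the random model and prompt, is at most $\varepsilon$.

**Random access to memory.** Let the weights $\theta_1,\dots,\theta_W$ be independent uniform words. Let $H$ be a public random oracle with $d$-bit outputs, which plays the role of the nonlinearity. The prompt is a uniform string of $d$ tokens and is part of every context. The *chain model* computes
$$
h_0(v)=0,\qquad h_i(v)=H\big(v,i,h_{i-1}(v),\theta_i\big),
$$
and $z_j(v)$ consists of the first $s$ bits of $h_{V_jW}(v)$.

Here the decoder has unlimited slow memory, which it may read and write adaptively, one word at a time. Before the prompt is drawn, it may initialize both memories by any preprocessing of the weights, at no charge. For example, it may store compressed copies of the weights or distilled drafters of any size. We limit only the total number $Q$ of calls to $H$, including those made in preprocessing.

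**Theorem 3.** *Suppose $K=o(W)$ and $nKW\le Q=2^{o(d)}$. For every fixed $\eta\in(0,1)$, every $\varepsilon$-accurate decoder for the chain model satisfies*
$$
\Pr\left(T\le(1-\eta)\,\Gamma\,\frac{nW}{\ln K}\right)\le\varepsilon+o(1). \tag{4}
$$

**Paged memory, without an oracle.** Let $\mathbb F$ be the field with $2^d$ elements. Divide the independent uniform weights into tables $0,\dots,m$ of sizes
$$
N_0=W/\ln K,\qquad N_1=w_1W-N_0,\qquad N_j=w_jW\quad(j\ge2).
$$
Tables $0$ and $1$ together form stage $1$. Table $j$ defines the function
$$
f_j(x)=\sum_{i=1}^{N_j}\frac{\theta_{j,i}}{x-\alpha_i}.
$$
The $\alpha_i$ are fixed distinct elements of one half of $\mathbb F$, and inputs are encoded injectively in the other half. For a context $v=y^{t-1}$, define the addresses
$$
e_0(v)=v,\qquad e_{j+1}(v)=\big(t,\ \text{the first $d/2$ bits of } f_j(e_j(v))\big).
$$
For $j\ge1$, let $z_j(v)$ be the last $s$ bits of $f_j(e_j(v))$. We call this the *field model*. Its signals are computed by an explicit circuit of size $W\operatorname{poly}(d)$.

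A *paged decoder* chooses in advance any partition of the weight locations into read-only pages of $B$ words. In each step it adaptively selects a page and pays $B$. It then replaces its fast memory by any function of that memory, the seed and the whole page. There is no limit on computation. A page may mix weights from different stages.

**Theorem 4.** *There is a constant $C$ such that the following holds. Suppose $d\ge C(n+\ln W)$ and $n^2Kd\ln^3K\le B=o(W)$. For every fixed $\eta\in(0,1)$, every $\varepsilon$-accurate paged decoder for the field model satisfies (4).*

Both models satisfy the batching assumption, and Algorithm 1 is an admissible decoder in both settings. Hence, in both, **the optimal expected traffic of lossless decoding is $(1+o(1))\,\Gamma nW/\ln K$.**

**A common progress bound.** Both proofs associate a *trace* with a run of the decoder. A trace is a finite sequence of events, each of which either *launches* a context or *loads* a stage. Its cost is the cost of its loads.

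For a string $u$, define frontiers $X^u_0,\dots,X^u_m$, all initially zero. The frontier $X_0^u$ is the largest $t\le|u|$ such that $u^{t-1}$ has been launched. A load of $j$ sets $X_j^u\leftarrow X_{j-1}^u$. At any moment the *score* of $u$ is
$$
\Lambda(u)=\prod_{j=1}^m\ \prod_{t=X_j^u+1}^{|u|}\frac{\mathcal M_j(u(t)\mid u^{t-1})}{\mathcal M_{j-1}(u(t)\mid u^{t-1})},\qquad\text{with } 0/0=0. \tag{5}
$$
At each launch of a context $v$, record $\Lambda(vo)$ for every $o\in\Omega$. At the end, record $\Lambda(Y)$ for the output $Y$. Let $Z$ be the sum of the recorded scores.

**Lemma 2** (Appendix C.1). *There is a set of typical texts, depending only on the model, that contains a sample from $\mathcal M_b$ with probability $1-o(1)$. If $Y$ is typical and $Z\le nK\ln K$, then the trace has cost at least $(1-o(1))\,\Gamma n/\ln K$.*

By (3), a factor of (5) has conditional mean at most one when its signal $z_j$ is still uniform. It therefore remains to construct a trace with three properties: it has $O(nK)$ launches, its cost is about $T/W$, and the decoder does not know the signals beyond its frontiers. We do this in Appendices C.2 and C.3.

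## 7 Limitations

The results are asymptotic in $K$ for a fixed vocabulary and profile. SpecIO enumerates short blocks, so it establishes the rate but is not a practical implementation. We report no experiments.

The hard models are artificial. They show that any improvement on a trained model must use structure that its profile does not capture.

Theorem 3 needs a random oracle, and Theorem 4 needs pages larger than the fast memory. We do not prove an unconditional bound for an explicit model under word-level random access.

## A Properties of the traffic constant

### A.1 Proof of Lemma 1

The ordering holds initially. Given the ordering, a load cannot decrease $\xi_j$, and so by (1) it cannot decrease $\xi_0$. It also preserves the ordering. All terms of $\sum_jI_j(\xi_0-\xi_j)=1$ are therefore nonnegative, which gives $\xi_0-\xi_m\le1/I_m$.

Each load is a monotone map of $(\xi_1,\dots,\xi_m)$. Since $\sum_jI_j=D$, it commutes with adding a constant to all coordinates. After one copy of $\sigma$, every coordinate is at least $\operatorname{adv}(\sigma)$. The repetition property follows by induction. ∎

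### A.2 Proof of Theorem 1

**Exact formula.** A *$1$-run* is a single load of $1$. A *$(j+1)$-run* is a nonempty sequence of $j$-runs followed by a load of $j+1$.

We first reduce any schedule to a sequence of $m$-runs. Do the following for $j=2,\dots,m$ in turn.

1. Delete the loads of $j$ that precede the first load of $j-1$.
2. Between a load of $j-1$ and the next one, or the end, keep only the first load of $j$.
3. Move each remaining load of $j$ to just after the preceding load of $j-1$.

The deleted loads had no effect. A moved load copies the same value at an earlier time, so by monotonicity the advance does not decrease.

Now every load of $j\ge2$ directly follows a load of $j-1$. Delete everything after the last load of $m$. Splitting after each load of $m$, and applying induction on $m$ to the pieces, shows that what remains is a sequence of $m$-runs.

Suppose $\xi_1=\dots=\xi_j$, and define the *slack*
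$$
b=D(\xi_0-\xi_1)=1-\sum_{i>j}I_i(\xi_1-\xi_i).
$$
We claim that a $j$-run with associated pair $(c,a)\in\mathcal P_j$ costs $c$ and adds $ab$ to each of $\xi_1,\dots,\xi_j$. This holds for $j=1$ with $a=1/D$.

Assume it holds for $j$. Then a $j$-run multiplies the slack by $1-D_ja$. A sequence of $j$-runs therefore advances $\xi_1,\dots,\xi_j$ by
$$
b\,\frac{1-\prod_i(1-D_ja_i)}{D_j}.
$$
A final load of $j+1$ brings $\xi_{j+1}$ to the same value, which proves the claim for $j+1$.

Each $m$-run starts with slack $1$, so costs and advances add over $m$-runs. A ratio of sums is at least the smallest of the individual ratios. This proves (a).

**Optimality of full passes.** Suppose $D_j/D\ge1-V_j$ for all $j$. We show that every nonempty sequence of $j$-runs, with cost $c$ and advance $a$ per unit of slack, satisfies
$$
c\ge Da-(1-V_j). \tag{6}
$$
A single $1$-run satisfies (6) with equality. Appending a load of $j+1$ turns (6) for $j$ into (6) for $j+1$.

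It remains to check concatenation of two sequences of $j$-runs, with pairs $(c',a')$ and $(c'',a'')$. Here $a=a'+a''-D_ja'a''$. Each sequence begins with a load of $1$, so $a',a''\ge1/D$. Hence
$$
c'+c''\ \ge\ Da+DD_ja'a''-2(1-V_j)\ \ge\ Da+\frac{D_j}{D}-2(1-V_j)\ \ge\ Da-(1-V_j).
$$
Taking $j=m$ in (6) gives $\Gamma\ge D$.

Conversely, the schedule $1,\dots,j,1,\dots,m$ has cost $1+V_j$ and advance $(2-D_j/D)/D$. If $1-D_j/D>V_j$, its ratio is less than $D$.

**Square-root law.** Each $\bar I_j$ is positive, and $\bar I_j/w_j$ is non-increasing. For $0=y_0\le y_1\le\dots\le y_m$, summation by parts gives
$$
\sum_jI_jy_j=\sum_jD_{j-1}(y_j-y_{j-1})\ \ge\ \sum_j\bar I_jy_j. \tag{7}
$$
Equality holds if $y_j$ is constant over the stages of each linear piece of the minorant.

For the lower bound, take a schedule with advance $X>0$ and $n_j$ loads of $j$. For $x\in(0,X]$, let $\xi_j(x)$ be the value of $\xi_j$ at the first moment when $\xi_0\ge x$. Then $\xi_j(x)<x$ for all $j\ge1$. By (1) and (7),
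$$
\sum_j\bar I_j\big(x-\xi_j(x)\big)\le1.
$$
The non-decreasing function $\xi_j(x)$ takes at most $n_j$ values, because the final value of $\xi_j$ is at least $X$ and is not among them. Hence $\int_0^X(x-\xi_j(x))\,dx\ge X^2/(2n_j)$. Integrating the last display gives $\sum_j\bar I_j/n_j\le2/X$. By Cauchy–Schwarz,
$$
G\le\Big(\sum_jw_jn_j\Big)\Big(\sum_j\bar I_j/n_j\Big)\le\frac{2\operatorname{cost}(\sigma)}{X}.
$$

For the upper bound, put $\rho_j=\sqrt{w_j/\bar I_j}$. Let $p_j$ be the largest power of two not exceeding $\rho_j/\rho_1$. Perform $p_m$ sweeps. In sweep $i$, load in increasing order all $j$ for which $p_j$ divides $i$.

Let $X_i$ be the value of $\xi_1$ after sweep $i$, with $X_i=0$ for $i\le0$. At the start of sweep $i$ we have $\xi_0=X_i$ and $\xi_j\ge X_{i-p_j}$. So (1) gives $1\le\sum_jI_j(X_i-X_{i-p_j})$. Summing over $i$ and using equality in (7),
$$
p_m\le X_{p_m}\sum_jI_jp_j=X_{p_m}\sum_j\bar I_jp_j.
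$$
The advance is $X_{p_m}$ and the cost is $p_m\sum_jw_j/p_j$. Write $p_j=t_j\rho_j/(2\rho_1)$ with $t_j\in(1,2]$, and let $\mu_j=\sqrt{w_j\bar I_j}$. By the AM–GM inequality,
$$
\Gamma\le\Big(\sum_j\frac{\mu_j}{t_j}\Big)\Big(\sum_j\mu_jt_j\Big)\le\frac18\Big(\sum_j\mu_j\Big(t_j+\frac2{t_j}\Big)\Big)^2\le\frac98G,
$$
since $t+2/t\le3$ on $[1,2]$. ∎

## B Analysis of SpecIO

We prove Theorem 2 in four parts.

**Memory.** By (2), the priorities of a node's children sum to at most half of its own. The total priority is therefore at most $2$, and each execution of Step 1 launches at most $2K'$ nodes.

Every stage occurs in $\sigma$. So every node is committed or discarded within $m+1$ repetitions of $\sigma$ after its launch. At any time there are $O_\sigma(K')$ live nodes, each using $O(|\Omega|^\ell)$ words. For small $c$, this is at most $K/2$ words in total, and the committed text fits in the other half.

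Levels never increase along a path away from the root, so the batching assumption applies in Step 2.

**Validity.** The minimizer of $E_{u,\beta}/\mathcal M_b(\beta\mid u)$ has distribution $\mathcal M_b(\cdot\mid u)$, and different nodes use independent variables. The algorithm always commits this minimizer. Hence its output has distribution $\mathcal M_b$.

**Ranks on the output path.** Let $u_1,\dots,u_N$ be the nodes on the output path, where $N=\lceil n/\ell\rceil$. Let $\beta_i$ be the block committed at $u_i$. For $i<N$ and $0\le j<m$, put
$$
c_{i,j}=\ln\big(2A\,r_j(u_i,\beta_i)\big),\qquad s_i=\max_{j<m}\frac{c_{i,j}}{D_j},\qquad\varphi(i)=s_1+\dots+s_i.
$$

Condition on the model and on $u_i=u$. Write $q=\mathcal M_b(\cdot\mid u)$ and $p=\mathcal M_j(\cdot\mid u)$. The winning time $\tau=E_{u,\beta_i}/q(\beta_i)$ is $\operatorname{Exp}(1)$ and is independent of $\beta_i$. Given both, each other $E_{u,\beta}$ is distributed as $\tau q(\beta)+\operatorname{Exp}(1)$.

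Let $\rho=q(\beta_i)/p(\beta_i)$. A block $\beta$ can precede $\beta_i$ in the ranking $r_j$ only if $E_{u,\beta}\le p(\beta)\tau\rho$. This has conditional probability at most $p(\beta)\tau\rho$. Summing over $\beta$ and averaging over $\tau$ gives $\mathbb E[r_j(u_i,\beta_i)\mid\beta_i]\le1+\rho$.

Using $\ln x\le x$ and $\ln(1+\rho)\le\ln2+\max\{0,\ln\rho\}$, we get
$$
c_{i,j}\le\ell D_j+|\ln\rho-\ell D_j|+\ln(4A)+\frac{r_j(u_i,\beta_i)}{1+\rho}.
$$
The last three terms are nonnegative. By Definition 1 and $A=O(\ell)$, their expectations sum to $o(\ell)$. Thus $\mathbb E\,s_i\le(1+o(1))\ell$, and
$$
\mathbb E\,\varphi(N-1)\le(1+o(1))\,n. \tag{8}
$$

**Traffic.** Let $n_j$ be the number of nodes on the output path that have reached level $j$, including those already committed. Suppose an execution of Step 1 leaves $u_N$ unlaunched. Then $u_{n_0+1}$ has priority less than $1/K'$, so
$$
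\ln K'<\sum_{i=n_m+1}^{n_0}c_{i,\operatorname{level}(u_i)}\le\sum_{i=n_m+1}^{n_0}s_iD_{\operatorname{level}(u_i)}=\sum_{j=1}^mI_j\big(\varphi(n_0)-\varphi(n_j)\big).
$$
A load of $j$ sets $n_j\leftarrow n_{j-1}$. Comparing with (1) and using induction, $\varphi(n_j)\ge\xi_j\ln K'$ for all $j\ge1$ as long as $u_N$ is unlaunched.

By Lemma 1, at most $\varphi(N-1)/(\operatorname{adv}(\sigma)\ln K')$ repetitions are completed before $u_N$ is launched. At most $m+1$ further repetitions finish the text. Each repetition has traffic $\operatorname{cost}(\sigma)W$. The theorem follows from (8), $\ln K'=(1-o(1))\ln K$ and $\ln K=o(n)$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Lemma 2

**Typical texts.** For a text $y$ with $\mathcal M_b(y)>0$, put
$$
g_j(t)=\ln\frac{\mathcal M_j(y(t)\mid y^{t-1})}{\mathcal M_{j-1}(y(t)\mid y^{t-1})}.
$$
These numbers are bounded by a constant depending on $\kappa$.

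Along any fixed text, the signals are independent and uniform. In the chain model, they come from distinct oracle entries. In the field model, the addresses within a table are distinct because they contain the position. Any $n$ values of $f_j$ are independent and uniform, because every square submatrix of a Cauchy matrix is nonsingular.

Multiplying by $\mathcal M_b(y)$ shows that, for $Y\sim\mathcal M_b$, the tuples $(z_1(Y^{t-1}),\dots,z_m(Y^{t-1}),Y(t))$ are i.i.d. over $t$. For each $j$, the variables $g_j(t)$ are therefore i.i.d. with mean $I_j$. This verifies Definition 1 with $\zeta(\ell)=O(\ell^{-1/2})$.

Divide $[n]$ into consecutive segments of length $b=\lceil\sqrt{\ln K}\rceil$, the last possibly shorter. For a segment $J$, let
$$
\Delta(J)=\sum_{j:\,I_j>0}\frac1{I_j}\Big|\sum_{t\in J}\big(g_j(t)-I_j\big)\Big|.
$$
Call $y$ *typical* if $\mathcal M_b(y)>0$ and $\sum_J\Delta(J)\le nb^{-1/4}$. For $Y\sim\mathcal M_b$, this sum has expectation $O(nb^{-1/2})$. So $Y$ is typical with probability $1-o(1)$. Consequently, the output of an $\varepsilon$-accurate decoder is typical with probability at least $1-\varepsilon-o(1)$.

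**Progress.** Fix a typical $Y$. Let $\psi(t)$ be $t$ minus the sum of $\Delta(J)$ over the segments that end at or before $t$. Then $\psi(0)=0$ and $\psi(n)\ge(1-o(1))n$. For $t'\le t$ and every $j$,
$$
\sum_{i=t'+1}^tg_j(i)\ge I_j\big(\psi(t)-\psi(t')\big)-O(b). \tag{9}
$$
Indeed, $\Delta$ accounts for the complete segments, and there are at most two incomplete ones. If $I_j=0$, then $\mathcal M_j=\mathcal M_{j-1}$ and (9) is immediate.

Write $X_j=X_j^Y$. Consider a launch that increases $X_0$, and let $u=Y^{X_0}$ for the new value. No longer prefix of $Y$ has been launched, so $X_j^u=X_j$ for all $j$. The score $\Lambda(u)$ is recorded at this launch. By (5), (9) and $\ln x\le x$,
$$
\sum_jI_j\big(\psi(X_0)-\psi(X_j)\big)\le\ln\Lambda(u)+O(b)\le L+\frac{\Lambda(u)}{K\ln^2K}, \tag{10}
$$
where $L=\ln(K\ln^2K)+O(b)=(1+o(1))\ln K$.

Run Definition 2 on the loads of the trace. Let $Z'$ be the sum of the scores recorded so far. We claim that at all times
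$$
\psi(X_j)\le L\xi_j+\frac{Z'}{DK\ln^2K}\qquad(0\le j\le m). \tag{11}
$$
This holds initially, and the right sides never decrease. A load of $j$ copies the inequality for $j-1$. At a launch that increases $X_0$, substitute (11) for $j\ge1$ into (10). By (1), the result is (11) for $j=0$.

The same substitution applies at the end of the trace, with $u=Y$ and with $n$ in place of $X_0$. By Lemma 1, the definition of $\Gamma$ and $Z\le nK\ln K$,
$$
(1-o(1))\,n\le L\xi_0+\frac{n}{D\ln K}\le L\Big(\frac{\operatorname{cost}}{\Gamma}+\frac1{I_m}\Big)+o(n).
$$
Since $L=o(n)$, the lemma follows. ∎

### C.2 Proof of Theorem 3

Stop the decoder when its traffic would exceed $T_0=(1-\eta)\Gamma nW/\ln K$. Call a run *successful* if it finishes within this budget with a typical output. It suffices to show that success has probability $o(1)$.

Preprocessing queries a context of the eventual prompt with probability at most $Q2^{-d}=o(1)$. We may therefore answer such preprocessing queries from an independent oracle. The initial memories are then independent of the entries of $H$ for the actual prompt. From now on, all contexts belong to that prompt.

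We use the following standard fact; see [6].

**Lemma 3 (Guessing).** *Let a table have independent uniform $d$-bit entries. A procedure receives a hint from a fixed set of size $N$, where the hint may depend on the table. It reads entries adaptively and guesses $U$ distinct entries that it never reads. All guesses are right with probability at most $N2^{-dU}$.*

*Proof.* For each fixed hint the probability is at most $2^{-dU}$. Take a union bound. ∎

**Epochs.** Choose an integer $\lambda\to\infty$ with $\lambda^2\le\ln K$ and $\lambda^3K\le W$. Divide the run into epochs of $\lambda K$ transfers. Put
$$
U=\left\lceil\frac{(\lambda+2)K}{1-(\log_2Q)/d}\right\rceil=(1+o(1))\lambda K.
$$
The number of epochs multiplied by $U$ is at most $(1+o(1))T_0$.

We need three terms.

- The query $(v,i,h_{i-1}(v),\theta_i)$ is the *correct* query for $(v,i)$, and $i$ is its *index*.
- A correct query for $(v,i)$ is *orderly* if $i=1$, or if an orderly query for $(v,i-1)$ came earlier. Whether a query is orderly is determined by $\theta$ and the history of queries and answers.
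- A context $v$ is *resumed* in an epoch if, for some $i\ge2$, the epoch contains a correct query for $(v,i)$ and no earlier correct query for $(v,i-1)$.

**Lemma 4.** *With probability $1-o(1)$, the following hold.*

1. *In each epoch, the correct queries have fewer than $U$ distinct indices.*
2. *In each epoch, fewer than $U$ contexts are resumed.*
3. *Every correct query is orderly.*

*Proof.* Given the seed, the prompt and access to $H$, an epoch can be simulated from $(\lambda+1)K$ words. These are its initial fast memory and the words it reads. Use them as a hint, together with the positions of $U$ designated queries. There are at most $2^{(\lambda+1)Kd}Q^U$ hints, so the bound of Lemma 3 is at most $2^{-Kd}$.

If (1) fails in this epoch, designate correct queries with $U$ distinct indices. They reveal $U$ entries of $\theta$. Apply Lemma 3 to the table $\theta$.

If (2) fails, designate one query witnessing resumption for each of $U$ distinct contexts. Apply Lemma 3 to the table $H$, with $\theta$ known. When the simulation reaches a designated query $(v,i,h,\theta_i)$, the procedure computes $h_{i-2}(v)$ itself. It guesses that $H(v,i-1,h_{i-2}(v),\theta_{i-1})=h$, and it answers any later query to that entry by $h$. The simulation has not read this entry, by the definition of resumption. The procedure's own computations never read it, because they involve other contexts or smaller indices.

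There are at most $Q$ epochs, so a union bound proves (1) and (2).

If (3) fails, some correct query for $(v,i)$, with $i\ge2$, precedes all correct queries for $(v,i-1)$. Simulate the decoder from the start, with the position of this query as the only hint, and guess one entry as above. This has probability at most $Q2^{-d}$. ∎

Call a run *regular* if the conclusions of Lemma 4 hold.

**The trace.** Let $i_0=\lceil W/\lambda\rceil$, so that $U=o(i_0)$ and $i_0=o(W)$. Independently of everything else, choose a *marker* $i_j$ uniformly from the indices of stage $j$, excluding its first $i_0+U$ indices. Define the trace as follows.

- Launch $v$ at the first orderly query for $(v,i_0)$.
- Load $j$ at the first orderly query with index $i_j$ in each epoch that has one.

We establish three properties of regular runs.

*The expected cost is small.* Each epoch uses fewer than $U$ indices. An index of stage $j$ is its marker with probability at most $(1+o(1))/(w_jW)$. So the expected cost over the markers is at most $(1+o(1))T_0/W$. By Markov's inequality, for large $K$,
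$$
\Pr_{\text{markers}}\left(\operatorname{cost}\le(1-\eta/2)\,\frac{\Gamma n}{\ln K}\right)\ge\frac\eta4. \tag{12}
$$

*There are few launches.* A launched context has correct queries at all indices in $(U,i_0]$. These occupy at least $(i_0-U)/U$ epochs. The context is resumed in each of these epochs, since otherwise the epoch would contain all the indices $1,\dots,U$. There are at most $(1+o(1))T_0$ resumptions in total. The number of launches is therefore
$$
O(T_0U/i_0)=O(nK\lambda^2/\ln K)\le C_0nK
$$
for a constant $C_0$.

*Signals beyond the frontiers have not been queried.* We claim that if the correct query for $(u^{t-1},V_jW)$ has been made, then $t\le X_j^u$. We use induction on $j$.

Consider the epoch of the first correct query for $(u^{t-1},i_j)$. A load of $j$ occurs in this epoch, no later than that query. An epoch uses fewer than $U$ indices. So before this epoch, the context had already completed stage $j-1$, or had been launched if $j=1$. Thus $t\le X^u_{j-1}$ at the time of the load, which proves the claim.

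**The scores.** Let $\hat\Lambda(u)$ equal $\Lambda(u)$ if, for all $j$ and all $t>X_j^u$, the oracle entry defining $z_j(u^{t-1})$ has not yet been queried. Otherwise let $\hat\Lambda(u)=0$. On regular runs, $\hat\Lambda=\Lambda$.

At a launch, or at the end, condition on the weights, seed, prompt, markers, initial memories and query history. This determines the strings to be scored and their frontiers. The unqueried oracle entries are still independent and uniform.

Reveal the chains along $u$ in order. At each factor of (5), either the relevant entry was already queried, and then $\hat\Lambda(u)=0$, or its signal is uniform. In the second case the factor has conditional mean at most one by (3). Hence $\hat\Lambda(u)$ has conditional expectation at most one.

Let $\hat Z$ be the sum of the modified scores over the first $C_0nK$ launches and the final output. Then $\mathbb E\hat Z=O(nK)$, and $\hat Z=Z$ on regular runs. By Lemma 2, a successful regular run whose cost satisfies the inequality in (12) must have $Z>nK\ln K$. Therefore
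$$
\frac\eta4\Pr(\text{successful and regular})\le\Pr(\hat Z>nK\ln K)=O(1/\ln K).
$$
Together with Lemma 4, this proves the theorem. ∎

### C.3 Proof of Theorem 4

Put $k=\lceil n^2Kd\ln K\rceil$. As before, it suffices to show that the decoder finishes within $T_0=(1-\eta)\Gamma nW/\ln K$ with a typical output with probability $o(1)$.

**Reduction to a communication protocol.** For each $j=0,\dots,m$, independently choose a uniform location in table $j$, and let $P_j$ be its page. Call the choice *good* if these pages are distinct and each $P_j$ holds at least $k$ words of table $j$.

The page $P_j$ holds fewer than $k$ such words with probability at most $kW/(BN_j)=O(1/\ln K)$. For $i<j$, the pages $P_i$ and $P_j$ coincide with probability at most $B/N_j=o(1)$. So the choice is good with probability $1-o(1)$.

Let $L_j$ be the number of times the decoder reads $P_j$. For any fixed run, the expectation of $\sum_jN_jL_j$ over the choice of pages is exactly $T$. If $T\le T_0$, Markov's inequality shows that, with probability at least $\eta/2$ over the choice,
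$$
\sum_{j=0}^mN_jL_j\le(1-\eta/2)\,\frac{\Gamma nW}{\ln K}. \tag{13}
$$
It is therefore enough to show, uniformly over good choices, that (13) and a typical output occur together with probability $o(1)$.

Fix a good choice. Give player $j$ the words of table $j$ that lie in $P_j$. Condition on all other weights and on the seed, and make them public. The players' inputs are independent. By the Cauchy property, any $k$ values of each $f_j$ are still independent and uniform.

The players now simulate the decoder. Everyone can simulate the reading of a public page. When the decoder reads $P_j$, player $j$ broadcasts the new fast memory, which has $Kd$ bits. We call this a *round*. The transcript determines the next speaker and the output. Under (13) there are at most $R=\lceil\Gamma n\rceil$ rounds, so we stop the protocol after $R$ rounds.

**Pinning.** The next lemma adapts the density-restoring partition of [9] to bounded independence. Set
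$$
\delta_0=\tfrac d4\ln2,\qquad\delta_j=\tfrac1{mn}\quad(j\ge1).
$$

**Lemma 5.** *The transcript can be augmented so that it determines sets $F_0,\dots,F_m$ of pinned addresses. They are initially empty, and $F_j$ grows only when player $j$ speaks. Conditioned on the augmented transcript after any round, the following hold.*

1. *The players' inputs are independent, and the values of $f_j$ on $F_j$ are fixed.*
2. *If $|F_j|\le k-n$, then for every set $S$ of at most $n$ addresses outside $F_j$ and every assignment $a$,*
$$
\Pr(f_j|_S=a)\le\big(e^{\delta_j}2^{-d}\big)^{|S|}. \tag{14}
$$

*Moreover, the final sets satisfy $\delta_j\,\mathbb E|F_j|\le R(Kd\ln2+1)$.*

*Proof.* After player $j$ sends a message, repeat the following step. Consider the pairs $(S,a)$ with $S\cap F_j=\emptyset$ and $|S|\le k-|F_j|$ such that
$$
\Pr(f_j|_S=a\mid\text{augmented transcript})\ge(e^{\delta_j}2^{-d})^{|S|}.
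$$
The empty set always qualifies. By a fixed rule, choose such a pair with $|S|$ as large as possible. The player announces whether $f_j|_S=a$. If the answer is yes, add $S$ to $F_j$ and end the round.

Each negative answer excludes some of the finitely many inputs, so the round ends. Every announcement depends only on the earlier transcript and one player's input. This proves (1).

Suppose $|F_j|\le k-n$ at the end of the round and some pair violates (14). Joining it to the accepted pair gives a larger qualifying pair, contrary to our choice. This proves (2). Before player $j$ first speaks, (2) follows from $k$-wise independence.

For each round of player $j$, let $\pi$ be the conditional probability of the message sent. Let $\pi'$ be the conditional probability, given that message, of the negative answers that followed. Then $\mathbb E\ln(1/\pi)\le Kd\ln2$. Also $\Pr(\pi'\le x)\le x$ for every $x$, so $\mathbb E\ln(1/\pi')\le1$.

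The inputs of player $j$ that are consistent with the final transcript have prior probability at least
$$
(e^{\delta_j}2^{-d})^{|F_j|}\prod\pi\pi'.
$$
They all agree on $F_j$, and $|F_j|\le k$, so this probability is at most $2^{-d|F_j|}$. Hence $\delta_j|F_j|\le\sum\ln(1/(\pi\pi'))$. Taking expectations completes the proof. ∎

By Lemma 5, $\mathbb E|F_0|=O(nK)$, and $\mathbb E|F_j|=O(n^2Kd)$ for $j\ge1$. Say that an *overflow* occurs if some $|F_j|$ exceeds $k-n$. By Markov's inequality, this has probability $O(1/\ln K)$.

**Addresses are pinned in order.** Call a run *clean* if it has no overflow and, after every round, for every context $v$ and every $j\ge1$,
$$
e_j(v)\in F_j\ \Longrightarrow\ e_{j-1}(v)\in F_{j-1}. \tag{15}
$$

Fix a round, a context $v$ and an index $j$. Condition on an augmented transcript without overflow, and on the inputs of all players except $j-1$. This determines $e_{j-1}(v)$ and does not affect (14) for $f_{j-1}$.

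Suppose $e_{j-1}(v)$ is not pinned. At most $k2^{d/2}$ values of $f_{j-1}(e_{j-1}(v))$ put $e_j(v)$ in $F_j$. By (14), each has probability at most $2^{-3d/4}$. So (15) fails with probability at most $k2^{-d/4}$. A union bound over rounds, contexts and indices gives
$$
Rm|\Omega|^nk2^{-d/4}=o(1),
$$
because $k\le W$ and $d\ge C(n+\ln W)$ with $C$ large. Thus a run is clean with probability $1-o(1)$.

**The trace.** When player $0$ speaks, launch the contexts newly added to $F_0$. When player $j\ge1$ speaks, load $j$. Under (13), the cost of this trace is
$$
\sum_{j\ge1}w_jL_j\le(1-\eta/2+o(1))\,\frac{\Gamma n}{\ln K}. \tag{16}
$$

On a clean run, $e_j(u^{t-1})\in F_j$ implies $t\le X_j^u$. For $j=0$ this is the definition. For $j\ge1$, the address was pinned in a round of player $j$. By (15), $e_{j-1}(u^{t-1})$ was already pinned in that round. By induction, $t\le X_{j-1}^u$ at the corresponding load.

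**The scores.** Let $\hat\Lambda(u)$ equal $\Lambda(u)$ if there has been no overflow and $e_j(u^{t-1})\notin F_j$ for all $j\ge1$ and $t>X_j^u$. Otherwise let $\hat\Lambda(u)=0$. On clean runs, $\hat\Lambda=\Lambda$.

At a launch, or at the end, condition on the augmented transcript and on the input of player $0$. This determines the strings to be scored and their frontiers. We may assume there has been no overflow.

First suppose that all unpinned values of $f_1,\dots,f_m$ were independent and uniform. Different positions use different addresses. Revealing the values along $u$ in order and applying (3), we would get $\mathbb E\hat\Lambda(u)\le1$.

Under the true conditional distribution, an outcome of all these evaluations specifies at most $n$ unpinned values in each table. By Lemma 5, its probability is at most $\exp\big(n\sum_{j\ge1}\delta_j\big)=e$ times its probability in the uniform case. Hence $\mathbb E\hat\Lambda(u)\le e$.

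The sum $\hat Z$ of the modified scores therefore satisfies
$$
\mathbb E\hat Z\le e\big(|\Omega|\,\mathbb E|F_0|+1\big)=O(nK).
$$
So, with probability $1-o(1)$, the run is clean and $Z\le nK\ln K$. On that event, Lemma 2 shows that (16) is incompatible with a typical output. All estimates are uniform in the good choice of pages, the public weights and the seed. This proves the theorem. ∎
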